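# The Optimal Number of Sampling Stages for High-Dimensional PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many sampling stages principal component analysis (PCA) needs to explain a prescribed share of the *population* variance, up to a fixed tolerance, with no more observations than an oracle that knows the distribution. The observations are i.i.d., centered, and satisfy a variance bound for quadratic forms. Their covariance matrix is arbitrary. Let $m$ be the pilot size, let $s\ge2$, and put $\Lambda=\log m+s\log s$. For large $m$, we construct a procedure that, with probability at least $1-m^{-1/6}$, succeeds within $s$ stages whenever the oracle sample size is at most $m(cs\Lambda)^{2(s-1)}$. Conversely, if $m>\max(10,s\log s)$ and the dimension $p$ is at least $m(Cs\Lambda)^{2(s-1)}$, every $s$-stage procedure fails with probability at least $1/(2s)$ under some Gaussian law. Two stages therefore reach sample sizes of order $m\log^2m$, and three stages reach order $m\log^4m$. When $\log p\le m\le p^{o(1)}$, the optimal number of stages is $(1/4+o(1))\log p/\log\log p$.

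## 1. Introduction

A common way to apply PCA is to retain the smallest number of components that account for a fraction $\eta$ of the sample variance. In high dimensions, these components may account for far less of the population variance. If the covariance matrix is $I_p$, the rule reports a share of at least $\eta$ at every sample size $n$, while the share it delivers on new observations is at most $n/p$. The sample size at which a given share is delivered depends on the unknown spectrum, so it must be learned during the study. When observations are costly and are ordered in batches, how many batches does this take?

Our starting point is the three-stage PCA procedure of Sarkar, Rayapolu and Chattopadhyay (2026). They balance the in-sample residual variance against sampling cost, under a threshold-gap condition that keeps the retained dimension and the effective rank bounded. They ask whether an optimal number of stages can be characterized. We answer this question with delivered variance as the target and with no condition on the spectrum. Our oracle differs from their cost-compression oracle, so our lower bounds do not conflict with their results.

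Three bodies of work bear on the problem. The first concerns the out-of-sample behavior of PCA. Reiß and Wahl (2020) give nonasymptotic bounds on its reconstruction error. Ledoit and Péché (2011) find the limiting population variance of sample principal components, and Ledoit and Wolf (2015) estimate it when $p/n$ has a finite positive limit. Planning a study also requires forecasts at sample sizes of a larger order than the current one.

The second concerns inference beyond the apparent range of a sample. El Karoui (2008) estimates a population spectrum by inverting the Marčenko–Pastur equation, and Kong and Valiant (2017) estimate a bounded spectrum from $o(p)$ observations. In species sampling, $m$ observations support predictions up to sample sizes of order $m\log m$ (Orlitsky, Suresh and Wu, 2016). Complex analysis has been used to study such extrapolation by Polyanskiy and Wu (2019), and for ridge bias curves in arXiv:2612.50236. These works concern a single estimate or a single extrapolation.

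The third is multistage estimation. In the classical problems of Stein (1945) and Hall (1981), the oracle sample size depends on a parameter that a growing pilot estimates consistently, and two or three stages suffice. Here it depends on eigenvalues too small for the pilot to resolve.

Our procedure keeps a confidence set for the spectrum and moves to the first sample size at which some member of that set nearly meets the target. Theorems 1 and 2 determine, up to a constant factor per stage, the range of sample sizes that $s$ stages can handle. Theorem 3 deduces that the optimal number of stages is asymptotic to
$$
\frac{\log(p/m)}{2\log\log p+2\log\log(p/m)},
$$
provided that $m\ge\log p$ and $\log(p/m)/\log\log p\to\infty$. The tolerance is fixed throughout. The upper bounds need only Assumption (A) below, and the lower bounds hold for Gaussian data.

The proof has two parts. From $n$ observations, one can always forecast a factor of order $\log^2n$ ahead, and in the worst case no further (Theorem 4). If only a fraction $\mu\ge1/\log n$ of the variance lies at the spectral scales being resolved, the factor improves to $(\log n/\mu)^2$. The total variance is fixed, so the worst case cannot recur at every stage, and over $s$ stages $\mu$ is typically of order at most $1/s$. For the converse, we construct one prior that places an obstacle of mass of order $1/s$ at each of $s-1$ scales.

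Section 2 gives the framework, Section 3 the procedure, and Section 4 the main results. Section 5 concludes. Appendix A proves the main results, and Appendix B proves the supporting lemmas.

### 1.1 Notation and definitions

We write $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$ for the eigenvalues of a positive semidefinite matrix, padded with zeros. The spectral and Frobenius norms are $\|B\|$ and $\|B\|_F$. Projections are orthogonal, $\mathbb C^+$ is the open upper half-plane, and $x\wedge y=\min(x,y)$. The positive constants $c$ and $C$ may change from line to line. They never depend on the dimension, the covariance matrix, the sample sizes or the number of stages.

## 2. Statistical Framework and Oracle Benchmark

### 2.1 Statistical setup and PCA targets

Fix $K\ge2$. Let $X_1,X_2,\ldots\in\mathbb R^p$ be i.i.d. with a law $P$ that satisfies the following condition.

**(A)** $X_1=\Sigma^{1/2}Y_1$, where $\Sigma\ne0$, $\mathbb EY_1=0$, $\mathbb EY_1Y_1^\top=I_p$, and $\operatorname{Var}(Y_1^\top BY_1)\le K\|B\|_F^2$ for every symmetric $B$.

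Denote this class by $\mathcal P_p$. It contains every centered Gaussian law with $\Sigma\neq0$. It also allows $Y_1$ to have independent coordinates with fourth moments at most $K+1$. Conditions of this type appear in Bai and Zhou (2008). They permit heavy tails but restrict dependence, so (A) neither implies nor follows from sub-Gaussianity.

Let $S_n=n^{-1}\sum_{i\le n}X_iX_i^\top$ and fix $\eta\in(0,1)$. Let $\hat k_n$ be the least $k\ge1$ with $\sum_{j\le k}\lambda_j(S_n)\ge\eta\operatorname{tr}S_n$. Let $\hat P_n$ project onto the leading $\hat k_n$ sample eigenvectors, with ties broken by any measurable scale-invariant rule. The *delivered share* and the *learning curve* are
$$
D_n=\frac{\operatorname{tr}(\hat P_n\Sigma)}{\operatorname{tr}\Sigma},\qquad d_P(n)=\mathbb E[D_n\wedge\eta].
$$
The cap gives no credit for exceeding the nominal level. We write $d_\Sigma$ for the learning curve of $N(0,\Sigma)$, and put $\gamma_k=\sum_{j\le k}\lambda_j(\Sigma)/\operatorname{tr}\Sigma$.

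### 2.2 Oracle characterization

Fix a target $\beta$ and a tolerance $\varepsilon$ with $0<\varepsilon<\beta<\eta$. For a pilot size $m$, the oracle sample size is
$$
n_\beta=\min\{n\ge m:\ d_P(n)\ge\beta\}.
$$

**Lemma 1.** *Under (A), for all $n,k\ge1$,*
$$
D_n\le\gamma_n,\qquad d_P(n)\ge(\eta\wedge\gamma_k)-3\sqrt{(K+1)k/n}.
$$
*In particular, $n_\beta\le\max(m,Cp)$, where $C$ depends only on $K,\eta,\beta$.*

If a bounded number of population components explain the fraction $\eta$, Lemma 1 gives $n_\beta=m$ for large $m$. The design problem is therefore of interest when that number is unbounded.

### 2.3 Multistage procedures

A multistage procedure chooses cumulative sample sizes $m=N_1<N_2<\cdots<N_T=N$. At stage $j$ it stops or chooses $N_{j+1}$, using $X_1,\ldots,X_{N_j}$ and possibly independent randomization. The number of stages $T$ includes the pilot. An *$s$-stage procedure* always has $T\le s$. We say that the procedure *succeeds* if
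$$
N\le n_\beta\qquad\text{and}\qquad D_N\ge\beta-\varepsilon .
$$

## 3. Multistage PCA Procedure

Put $\hat\tau=\operatorname{tr}S_n$ and $g_i=n\lambda_i(S_n)/\hat\tau$. If $S_n=0$, put $g_1=\cdots=g_n=1$. For $z\in\mathbb C^+$, $w\notin[0,\infty)$ and a covariance matrix $\Sigma$ of trace one, define
$$
\hat w_n(z)=-\Big(\frac1n\sum_{i=1}^n\frac1{g_i-z}\Big)^{-1},\qquad
\Phi_{\Sigma,n}(w)=\sum_j\frac{\lambda_j(\Sigma)\,w}{w-n\lambda_j(\Sigma)} .
$$
In this notation the Marčenko–Pastur equation reads $w+\Phi_{\Sigma,n}(w)=z$. Following El Karoui (2008), we treat its empirical version as a constraint on the spectrum. Let $\mathcal Z_n=\{z:\operatorname{Im}z\ge1/\log n,\ |z|\le\log n\}$, and define the set of $p\times p$ matrices
$$
\mathcal C_n=\Big\{\tilde\Sigma\succeq0:\ \operatorname{tr}\tilde\Sigma=1,\ \ \sup_{z\in\mathcal Z_n}\big|\hat w_n(z)+\Phi_{\tilde\Sigma,n}(\hat w_n(z))-z\big|\le n^{-1/4}\Big\}.
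$$
The most optimistic forecast for sample size $n'$ is
$$
\bar d_n(n')=\sup_{\tilde\Sigma\in\mathcal C_n}d_{\tilde\Sigma}(n'),
$$
with the value $\eta$ if $\mathcal C_n$ is empty. Sample sizes are taken from the grid $\mathcal G=\{\lceil m(1+1/\log m)^l\rceil:l=0,1,\ldots\}$.

**Algorithm 1 (Multistage PCA procedure).**

1. Collect the pilot sample and set $n=m$.
2. If $\bar d_n(n)\ge\beta-\varepsilon/2$, stop and return $N=n$ and $\hat P_n$.
3. Otherwise, let $n'$ be the smallest element of $\mathcal G$ with $n'>n$ and $\bar d_n(n')\ge\beta-\varepsilon/4$.
4. Collect $n'-n$ further observations, set $n=n'$, and return to step 2.

By Lemma 1, all Gaussian learning curves are at least $\beta$ at sample sizes beyond $Cp$. Hence step 3 is well defined and the algorithm always terminates.

**Implementation remarks.** The algorithm does not need $K$ or a prescribed number of stages. It uses Gaussian learning curves, which can be simulated, whatever the law of the data. We make no claim about the cost of computing the supremum over $\mathcal C_n$.

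## 4. Efficiency and the Optimal Number of Stages

### 4.1 Efficiency of the procedure

Write $\Lambda_s=\log m+s\log s$.

**Theorem 1.** *There are $c>0$ and $m_0$, depending only on $K,\eta,\beta,\varepsilon$, with the following property. For all $m\ge m_0$, $p\ge1$ and $P\in\mathcal P_p$, with probability at least $1-m^{-1/6}$:*

*(i) Algorithm 1 succeeds, and $n_{\beta-\varepsilon}\le N\le n_\beta$;*

*(ii) $T\le s$ for every integer $s\ge2$ such that $n_\beta\le m\,(cs\Lambda_s)^{2(s-1)}$.*

### 4.2 A matching lower bound

The lower bound also covers procedures that may exceed the oracle sample size by a factor $A$ and need only deliver some positive share $b$.

**Theorem 2.** *Fix $b\in(0,\beta]$. There is a constant $C$, depending only on $\eta,\beta,b$, with the following property. Let $s\ge2$ be an integer, $A\ge1$, $m\ge s\log(As)$ and $\Lambda=\log m+s\log(As)$, and suppose that*
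$$
p\ge m\,(CAs^2\Lambda^2)^{s-1}.
$$
*If a procedure satisfies $\mathbb P(N\le An_\beta,\ D_N\ge b)\ge1-\alpha$ under every Gaussian law in $\mathcal P_p$, then under some such law*
$$
\mathbb E\,T\ge1+(1-\alpha)s-5/m .
$$
*In particular, an $s$-stage procedure must have $\alpha\ge(1-5/m)/s$.*

With $A=1$ and $b=\beta-\varepsilon$, the thresholds in Theorems 1 and 2 differ only in the constant inside the parentheses.

Let $s^\star(m,p)$ be the least $s$ for which some $s$-stage procedure succeeds with probability at least $1-m^{-1/6}$ under every $P\in\mathcal P_p$.

**Theorem 3.** *Fix $K,\eta,\beta,\varepsilon$. Let $p\to\infty$, with $m\ge\log p$ and $\log(p/m)/\log\log p\to\infty$. Then*
$$
s^\star(m,p)\sim\frac{\log(p/m)}{2\log\log p+2\log\log(p/m)} .
$$
*In particular, if $m\ge\log p$ and $m=p^{a+o(1)}$ with $0\le a<1$, then*
$$
s^\star(m,p)\sim\frac{1-a}{4}\cdot\frac{\log p}{\log\log p}.
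$$
*The same formulas hold if success is required only under Gaussian laws.*

### 4.3 Comparison with two- and three-stage sampling

By Theorems 1 and 2, two stages cover a range of order $m\log^2m$, and three stages cover a range of order $m\log^4m$. The first of these is also the limit of forecasting. Define
$$
\mathcal R(m,n)=\sup_p\ \inf_{\hat d}\ \sup_{P\in\mathcal P_p}\mathbb E\big|\hat d(X_1,\ldots,X_m)-d_P(n)\big| .
$$

**Theorem 4.** *Fix $K$ and $\eta$, and let $n\ge m\to\infty$. If $n/(m\log^2m)\to0$, then $\mathcal R(m,n)\to0$. If $n/(m\log^2m)\to\infty$, then $\mathcal R(m,n)\to\eta/2$, which a constant guess attains.*

Using too few stages is costly. Suppose that $m=p^{a+o(1)}$ with $0<a<1$, and that a three-stage procedure delivers a fixed positive share with probability tending to one, uniformly over Gaussian laws. Theorem 2 with $s=3$ then gives a Gaussian law under which
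$$
N\ge p^{(1-a)/2-o(1)}\,n_\beta
$$
with probability at least $1/3-o(1)$.

## 5. Concluding Remarks and Future Directions

For delivered variance and an unrestricted spectrum, the optimal number of stages is unbounded, and Theorem 3 gives its leading term. That term does not depend on the nominal level, the target, the tolerance or the moment constant.

The constants in Theorem 1 come partly from a compactness argument and are not explicit. Explicit constants, a tolerance that shrinks at an optimal rate, and an efficient implementation remain open. So does the optimal number of stages when (A) is replaced by sub-Gaussianity alone.

## Appendix A. Proofs of the Main Results

By scale invariance, we take $\operatorname{tr}\Sigma=1$ except in the lower bounds. Write $\lambda_j=\lambda_j(\Sigma)$ and define
$$
F(t)=\sum_j\frac{\lambda_j}{1+t\lambda_j},\qquad \psi(t)=-tF'(t)=\sum_j\frac{t\lambda_j^2}{(1+t\lambda_j)^2},
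$$
$$
\mu(n)=\max\Big\{\frac1{\log n},\ \max_{n\le t\le n\log^3n}\psi(t)\Big\}.
$$
A tilde marks the same objects for a second covariance matrix. The function $F$ is convex and decreasing, $t\psi(t)$ increases, and $\psi(t)/t$ decreases. We have
$$
\psi\le\frac14,\qquad\int_0^\infty\psi(t)\,\frac{dt}t=1,\qquad\psi(t')\le\max\Big(\frac t{t'},\frac{t'}t\Big)\psi(t).\tag{A.1}
$$
In particular, $\mu(n)\le1/4$ for $n\ge e^4$.

Let $f_k$ be the supremum of $|\operatorname{tr}Q(S_n-\Sigma)|$ over projections $Q$ of rank at most $k$. Assumption (A) gives $\mathbb E\|X_1\|^4\le K+1$, and
$$
\mathbb E(\hat\tau-1)^2\le\frac Kn,\qquad\mathbb E\|S_n-\Sigma\|_F^2\le\frac{K+1}n,\qquad\mathbb Ef_k\le\sqrt{\frac{(K+1)k}n}.\tag{A.2}
$$

### A.1 Proof of Lemma 1

Since $\hat k_n\le n$, Ky Fan's maximum principle gives $D_n\le\gamma_n$. For the second bound we may assume $k\le p$. If $\hat k_n<k$, then $D_n\ge\eta\hat\tau-f_k$. Otherwise, let $Q$ project onto the leading $k$ sample eigenvectors. Then
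$$
D_n\ge\operatorname{tr}Q\Sigma\ge\operatorname{tr}QS_n-f_k\ge\gamma_k-2f_k .
$$
In both cases $D_n\wedge\eta\ge(\eta\wedge\gamma_k)-2f_k-|\hat\tau-1|$. Apply (A.2), and take $k=p$ for the last assertion. ∎

### A.2 Proof of Theorem 1

We work on the intersection of the events $\mathcal E_n$ of Lemma 2 over $n\in\mathcal G$. Its complement has probability at most $\sum_{n\in\mathcal G}n^{-1/5}\le Cm^{-1/5}\log m$, which is at most $m^{-1/6}$ for large $m$.

Put $\varepsilon'=\varepsilon/8$. Take $\delta$ from Lemma 3, then $c_\delta$ from Lemma 4, and set
$$
r(n)=\tfrac15c_\delta\,n\,\{\log n/\mu(n)\}^2 .
$$
For large $m$ and all $n\in\mathcal G$, we have $r(n)\ge n\log n$, and Lemmas 2–4 give
$$
d_\Sigma(n')\le\bar d_n(n')\ \text{ for all }n',\qquad\bar d_n(n')\le d_\Sigma(n')+\varepsilon'\ \text{ for }n\le n'\le r(n).\tag{A.3}
$$
By (A.1), $|F(t)-F(t')|\le\frac14|\log(t/t')|$. The ratio of consecutive grid points tends to one uniformly as $m\to\infty$. Writing $n^+$ for the grid point after $n$, Lemma 3(ii) therefore gives
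$$
|d_P(n')-d_\Sigma(n)|\le\varepsilon'\qquad(n\in\mathcal G,\ n\le n'\le n^+).\tag{A.4}
$$

*Proof of (i).* The stopping rule, (A.3) and (A.4) give $d_P(N)\ge\beta-\varepsilon/2-2\varepsilon'$. Thus $N\ge n_{\beta-\varepsilon}$, and Lemma 3(i) gives $D_N\ge\beta-\varepsilon$.

Each grid point $n<N$ was either visited without stopping or skipped in step 3. In both cases $d_\Sigma(n)<\beta-\varepsilon/4$ by (A.3). By (A.4), $d_P<\beta$ on $[m,N)$, so $N\le n_\beta$.

*Proof of (ii).* If $N_{j+1}\le r(N_j)$, then (A.3) gives
$$
\bar d_{N_{j+1}}(N_{j+1})\ge d_\Sigma(N_{j+1})\ge\beta-\varepsilon/4-\varepsilon',
$$
and the algorithm stops at stage $j+1$. Suppose that $T>s$, and write $L_j=\log N_j$. Then $N_{j+1}>r(N_j)\ge L_jN_j$ for $j\le s-1$, so
$$
n_\beta>N_s\ge m\prod_{j=1}^{s-1}\frac{c_\delta L_j^2}{5\mu(N_j)^2}.\tag{A.5}
$$

We first bound the numerators. From $L_{j+1}\ge L_j+\log L_j$ we get $L_j\ge j+1$, and then
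$$
L_j\ge\log m+\log j!\ge\log m+\tfrac12j\log j\ge\tfrac12(j/s)^2\Lambda_s .
$$
The last step uses $(\log j)/j\ge(\log s)/s$ for $3\le j\le s$, and $4(\log s)/s\le\log m$ for $j\le2$. Since $(s-1)!\ge(s/e^2)^{s-1}$, it follows that $\prod_{j<s}L_j\ge(c\Lambda_s)^{s-1}$.

Next we bound the denominators. For $j<s$, let $a_j$ be the maximum of $\psi$ on $I_j=[N_j,N_jL_j^3]$. The maximizer is an endpoint of a subinterval of $I_j$ of logarithmic length one. Hence (A.1) gives $a_j\le e\int_{I_j}\psi(t)\,dt/t$. Because $N_{j+1}\ge L_jN_j$, no point lies in more than four of the $I_j$. Thus $\sum_ja_j\le4e$. Also $\mu(N_j)\le a_j+1/j\le(1+sa_j)/j$, so
$$
\prod_{j<s}\mu(N_j)\le\frac{e^{4es}}{(s-1)!}\le(C/s)^{s-1}.
$$
Now (A.5) gives $n_\beta>m(cs\Lambda_s)^{2(s-1)}$, which proves (ii). ∎

### A.3 Proof of Theorem 2

We apply Lemma 5 with
$$
J=s-1,\qquad\mu=\frac{b\wedge(1-\eta)}{24J},\qquad\ell=\lceil C_1\Lambda\rceil,
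$$
where $C_1\ge1$ is chosen below. Put $C_2=1+C_0^2/(\eta-\beta)^2$. With $q_j$ and $k_j$ as in that lemma, define recursively
$$
m_1=m,\qquad m_{j+1}=\lceil AC_2k_j\rceil\quad(1\le j\le J),\qquad k_0=4m_{J+1}/b .
$$
Since $\Lambda\le2m$, we have $q_j\le9C_1m_j$. Therefore
$$
3k_0\le m\,(CC_1^3As^2\Lambda^2)^{s-1},
$$
with $C$ independent of $C_1$. Using $s\le2\Lambda$ and $s\log\Lambda\le s\log s+\Lambda\le2\Lambda$, we obtain $\log(3Jk_0m)\le(C+6\log C_1)\Lambda$. We can thus fix $C_1$ so that $3Jk_02^{-\ell/2}\le1/m$. The hypothesis on $p$ then ensures $p\ge3k_0$.

Suppose that $\Sigma$ satisfies (B.7) with index $j\in\{0,\ldots,J\}$. Then $D_n<b$ for every $n\le bk_j/4$, and $n_\beta\le C_2k_j$. Also $m_j\le bk_j/4$ for $j\ge1$. Hence the event $\{N\le An_\beta,\ D_N\ge b\}$ implies $m_j<N\le m_{j+1}$ if $j\ge1$, and $N>m_{J+1}$ if $j=0$.

For $1\le j\le J$, let $B_j$ be the event that some stage has cumulative size in $(m_j,m_{j+1}]$. This event depends only on $X_1,\ldots,X_{m_j}$ and the randomization: to decide it, run the procedure until it stops or first requests more than $m_j$ observations. By Lemma 5,
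$$
\mathbb P_0(B_j)\ge\mathbb P_j(B_j)-3k_02^{-\ell/2}\ge1-\alpha-\frac2{Jm}-3k_02^{-\ell/2}.
$$
Likewise $\mathbb P_0(N>m_{J+1})\ge1-\alpha-2/(Jm)$. The intervals are disjoint and exclude the pilot, so
$$
T\ge1+\sum_{j=1}^J\mathbf 1_{B_j}+\mathbf 1\{N>m_{J+1}\}.
$$
Since $s\le2J$, we obtain $\mathbb E_0T\ge1+(1-\alpha)s-5/m$. The left side is an average over Gaussian laws, so one of them satisfies the same bound. ∎

### A.4 Proof of Theorem 3

Put $H=\log(p/m)$, $G=\log\log p$ and $s_0=H/(2G+2\log H)$. Eventually $H/(4G)\le s_0\le H/(2G)$, so $s_0\to\infty$. Fix $u\in[1/2,2]$ and let $s=\lceil us_0\rceil$. For large $p$,
$$
\log s=\log H+O(\log G),\qquad s\log s\le H\le m,\qquad\frac{\log p}{8G}\le\Lambda_s\le\log p .
$$
Consequently, for every constant $c'>0$,
$$
2(s-1)\log(c's\Lambda_s)=(u+o(1))H .
$$
If $u>1$, then $m(cs\Lambda_s)^{2(s-1)}\ge Cp\ge n_\beta$ eventually. By Theorem 1, Algorithm 1 truncated at $s$ stages has the required success probability, so $s^\star\le s$. If $u<1$, Theorem 2 applies with $A=1$ and $b=\beta-\varepsilon$, and gives $s^\star\ge(1-m^{-1/6})s$. Let $u\to1$ from both sides. ∎

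### A.5 Proof of Theorem 4

Suppose that $n=o(m\log^2m)$. For any fixed $\varepsilon'>0$, Lemmas 3 and 4 show that eventually $|\bar d_m(n)-d_P(n)|\le\varepsilon'$ on $\mathcal E_m$, uniformly in $p$ and $P$. Lemma 2 then gives the first assertion.

For the second, let $m_1=\max(m,\lceil\sqrt n\rceil)$, so that $m_1\log^2n=o(n)$. Fix $0<\mu\le(1-\eta)/6$ and apply Lemma 5 with $J=1$, $\ell=\lceil6\log n\rceil$ and $k_0=n/\mu$. Then $k_1=o(n)$, and the two laws of the pilot have total variation distance $o(1)$. With prior probability tending to one, $d_\Sigma(n)\le8\mu$ under $\Pi_0$, and $d_\Sigma(n)\ge\eta-o(1)$ under $\Pi_1$.

We may restrict estimators to $[0,\eta]$. The means of such an estimator under the two mixtures differ by $o(1)$, so its two Bayes risks sum to at least $\eta-8\mu-o(1)$. Letting $\mu\downarrow0$ gives $\liminf\mathcal R\ge\eta/2$. The constant estimator $\eta/2$ gives the reverse bound. ∎

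## Appendix B. Proofs of Supporting Lemmas

### B.1 A Marčenko–Pastur equation for arbitrary spectra

**Lemma 2.** *Assume (A), and let $h_n(z)=\operatorname{tr}\{\Sigma(nS_n-z)^{-1}\}$. Let $\mathcal E_n$ be the event that:*

*(a) $\Sigma\in\mathcal C_n$;*

*(b) $|\hat w_n(z)-z\{1+h_n(z)\}|\le n^{-1/4}$ on $\mathcal Z_n$;*

*(c) $|\hat\tau-1|\le n^{-1/4}$, and $f_k\le\sqrt{2(K+1)k/n}+n^{-1/4}$ for all $k\le n$.*

*Then $\mathbb P(\mathcal E_n)\ge1-n^{-1/5}$ for $n\ge n_0(K)$.*

*Proof.* We use the standard leave-one-out method, as in Bai and Zhou (2008), with estimates that are uniform in $\Sigma$. Write $L=\log n$, and let $x\lesssim y$ mean $x\le CL^Cy$ with $C=C(K)$. Fix $z$ in $\mathcal Z'=\{\operatorname{Im}z\ge1/(2L),\ |z|\le2L\}$. Put
$$
W=nS_n,\quad W_1=W-X_1X_1^\top,\quad R=(W-z)^{-1},\quad R_1=(W_1-z)^{-1},\quad M=\Sigma^{1/2}R_1\Sigma^{1/2}.
$$

*Step 1: $\mathbb E\|M\|_F^4\lesssim n^{-2}$.* Let $M_0=\Sigma^{1/2}(W_1+I)^{-1}\Sigma^{1/2}$. Since $\|(W_1+I)R_1\|\lesssim1$, Hölder's inequality for Schatten norms gives $\|M\|_F\lesssim\|M_0\|_F$.

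Let $S'$ be the sample covariance of $l=\lfloor(n-1)/2\rfloor$ of the vectors $X_2,\ldots,X_n$, and let $V=(lS'+I)^{-1/2}$. Then $0\preceq M_0\preceq\Sigma^{1/2}V^2\Sigma^{1/2}$. The matrix $VS'V$ has rank at most $l$ and norm at most $1/l$. Hence
$$
\|M_0\|_F\le\|V\Sigma V\|_F\le l^{-1/2}+\|S'-\Sigma\|_F .
$$
Multiply the squares of this bound for two disjoint subsamples. Independence and (A.2) give the claim.

*Step 2: concentration.* Let $q=X_1^\top R_1X_1=Y_1^\top MY_1$, $\bar h=\mathbb Eh_n(z)$ and $\bar w=z(1+\bar h)$. For $x\ge0$ we have $\operatorname{Im}\{z/(x-z)\}\ge0$. Thus $z(1+q)$ and $\bar w$ have imaginary parts at least $\operatorname{Im}z$, and $|1+q|^{-1}$, $|1+\bar h|^{-1}$ and $|\bar w|$ are all $\lesssim1$. The Sherman–Morrison formula gives
$$
\operatorname{tr}M-h_n=Y_1^\top M^2Y_1/(1+q).
$$
Assumption (A) extends to complex symmetric matrices by separating real and imaginary parts. With Step 1, it gives $\mathbb E|\operatorname{tr}M-h_n|^2\lesssim n^{-2}$ and $\mathbb E|q-\operatorname{tr}M|^2\lesssim n^{-1}$. The first bound and the Efron–Stein inequality give $\mathbb E|h_n-\bar h|^2\lesssim n^{-1}$. Hence $\mathbb E|q-\bar h|^2\lesssim n^{-1}$.

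The resolvent of the Gram matrix $(X_i^\top X_j)_{i,j\le n}$ has first diagonal entry $-1/\{z(1+q)\}$. Its normalized trace $s_n$ therefore satisfies $\mathbb E|s_n+1/\bar w|\lesssim n^{-1/2}$. The Gram eigenvalues are $\hat\tau g_i$, and $\sum_{i\le n} g_i=n$, so
$$
|s_n+1/\hat w_n|\le|\hat\tau-1|/(\operatorname{Im}z)^2 .
$$
At least half of $g_1,\ldots,g_n$ lie in $[0,2]$, which gives $|\hat w_n|\lesssim1$. Jensen's inequality gives $\operatorname{Im}\hat w_n\ge\operatorname{Im}z$. Combining these facts,
$$
\mathbb E|\hat w_n-\bar w|\lesssim n^{-1/2},\qquad\mathbb E|\hat w_n-z(1+h_n)|\lesssim n^{-1/2}.\tag{B.1}
$$

*Step 3: the equation.* Write $\Phi=\Phi_{\Sigma,n}$ and $B=\bar w\Sigma(\bar w-n\Sigma)^{-1}$. Then $\operatorname{tr}B=\Phi(\bar w)$ and $\|nB\|\lesssim1$. From $R(W-z)=I$ and exchangeability,
$$
\Phi(\bar w)=\mathbb E\,\frac{X_1^\top nBR_1X_1}{1+q}-z\,\mathbb E\operatorname{tr}BR .
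$$
The numerator has modulus $\lesssim\|X_1\|^2$. By Cauchy–Schwarz, replacing $1/(1+q)$ by $1/(1+\bar h)=z/\bar w$ costs $\lesssim n^{-1/2}$. The first term then becomes $(z/\bar w)\,\mathbb E\operatorname{tr}(n\Sigma BR_1)$. Replacing $R_1$ by $R$ costs $\lesssim n^{-1}$, because
$$
\operatorname{tr}\{n\Sigma B(R_1-R)\}=Y_1^\top M(nB)MY_1/(1+q).
$$
Finally, $(z/\bar w)\,n\Sigma B-zB=-z\Sigma$. Thus $\Phi(\bar w)$ differs from $-z\bar h=z-\bar w$ by $\lesssim n^{-1/2}$. Since $|\Phi'|\lesssim1$ on the segment from $\bar w$ to $\hat w_n$,
$$
\mathbb E|\hat w_n+\Phi(\hat w_n)-z|\lesssim n^{-1/2}.\tag{B.2}
$$

*Step 4: uniformity.* The errors in (a) and (b) are holomorphic in $z$. By the mean value property on discs of radius $1/(2L)$, the supremum of each over $\mathcal Z_n$ is at most $CL^2$ times the integral of its modulus over $\mathcal Z'$. By (B.1), (B.2) and Markov's inequality, (a) or (b) fails with probability $\lesssim n^{-1/4}$.

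Replacing $X_i$ by $X_i'$ changes $f_k$ by at most $(\|X_i\|^2+\|X_i'\|^2)/n$. Hence $\operatorname{Var}f_k\le C/n$ by Efron–Stein. Chebyshev's inequality, (A.2) and a union bound over dyadic $k\le2n$ show that (c) fails with probability $\lesssim n^{-1/2}$. ∎

### B.2 Stability of the delivered share

**Lemma 3.** *For every $\varepsilon'>0$ there are $\delta\in(0,1)$ and $n_0$, depending only on $\varepsilon',\eta,K$, with the following property. Let $P$ and $\tilde P$ satisfy (A), in any dimensions, and let $n,\tilde n\ge n_0$.*

*(i) On $\mathcal E_n$, we have $|(D_n\wedge\eta)-d_P(n)|\le\varepsilon'$.*

*(ii) If $|F(un)-\tilde F(u\tilde n)|\le\delta$ for all $u\in[4,5]$, then $|d_P(n)-d_{\tilde P}(\tilde n)|\le\varepsilon'$.*

*Proof.* Take any sequence of laws, sample sizes $n\to\infty$ and outcomes in $\mathcal E_n$. Let $\hat u_i$ be the sample eigenvectors. Define probability measures on the compact space $[0,\infty]$ by
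$$
\nu_n=\sum_j\lambda_j\delta_{n\lambda_j},\qquad\sigma_n=\frac1n\sum_{i\le n}g_i\delta_{g_i},\qquad\chi_n=\sum_{i\le p}(\hat u_i^\top\Sigma\hat u_i)\,\delta_{g_i}.
$$
We claim that if $\nu_n\to\nu$ weakly, then $D_n\wedge\eta$ converges to a number determined by $\nu$. It suffices to consider subsequences along which $\sigma_n\to\sigma$, $\chi_n\to\chi$ and $x_n:=g_{\hat k_n}\to x\in[0,\infty]$.

*The measures $\sigma$ and $\chi$.* Let $h(z)=\int(a-z)^{-1}\chi(da)$. Here and below, integrands are extended by continuity to $a=\infty$. By (b) and (c), $\hat w_n(z)\to w(z):=z\{1+h(z)\}\in\mathbb C^+$ for each $z\in\mathbb C^+$. By (a), and then by taking imaginary parts,
$$
z=w+\int\frac w{w-a}\,\nu(da),\qquad\int\frac a{|w-a|^2}\,\nu(da)=1-\frac{\operatorname{Im}z}{\operatorname{Im}w}<1.\tag{B.3}
$$
Two solutions $w,w'\in\mathbb C^+$ of the first equation satisfy
$$
(w-w')\Big\{1-\int\frac{a\,\nu(da)}{(w-a)(w'-a)}\Big\}=0 .
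$$
The integral has modulus less than one by Cauchy–Schwarz, so $w=w'$. Thus $\nu$ determines $w$, and hence $\chi$.

The Stieltjes transform of $\sigma_n$ is $1-z/\hat w_n$. That of $\sigma$ is therefore $h/(1+h)$, so $\nu$ also determines $\sigma$. This relation is a form of the formula of Ledoit and Péché (2011). Letting $z=iy$ with $y\to\infty$ shows that $\sigma(\{\infty\})=\chi(\{\infty\})$.

Split the first integral in (B.3) at $a=|w|/2$, and apply Cauchy–Schwarz to the upper part. This gives $|w-z|\le2+\sqrt{2|w|}$. So $h=w/z-1$ is bounded in $\mathbb C^+$ near each compact subinterval of $(0,\infty)$, and $\chi$ has no atoms in $(0,\infty)$. Moreover,
$$
\operatorname{Im}h=|1+h|^2\operatorname{Im}\{h/(1+h)\}.
$$
By Stieltjes inversion, $\chi$ vanishes on every open subinterval of $(0,\infty)$ on which $\sigma$ vanishes.

*The cutoff.* By the definition of $\hat k_n$, we have $\sigma_n((x_n,\infty])<\eta\le\sigma_n([x_n,\infty])$. Since $\sigma_n([0,x_n])\le x_n$, it follows that $x\ge1-\eta>0$. The portmanteau theorem gives
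$$
\sigma((x,\infty])\le\eta\le\sigma([x,\infty]).\tag{B.4}
$$
Also $\chi_n((x_n,\infty])\le D_n\le\chi_n([x_n,\infty])$. Hence $D_n\to\chi([x,\infty])$ whenever $x<\infty$.

Suppose first that $\sigma(\{\infty\})<\eta$. Then $x<\infty$. The open interval between any two positive solutions of (B.4) is $\sigma$-null, hence $\chi$-null. So the limit does not depend on which solution $x$ is.

Suppose next that $\sigma(\{\infty\})\ge\eta$. Then $D_n\wedge\eta\to\eta$. If $x<\infty$, this follows from $\chi(\{\infty\})\ge\eta$. If $x=\infty$, then $\hat k_n\le n/x_n=o(n)$, and (c) gives $D_n\ge\eta\hat\tau-f_{\hat k_n}\to\eta$. This proves the claim.

*Conclusion.* The claim holds for every choice of outcomes, so the convergence is uniform on $\mathcal E_n$. Since $\mathbb P(\mathcal E_n)\to1$, the mean $d_P(n)$ has the same limit. A sequence of counterexamples to (i) would have a subsequence along which $\nu_n$ converges, which is a contradiction.

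For (ii), take counterexamples with $\delta\to0$ and $n,\tilde n\to\infty$, and pass to limits $\nu$ and $\tilde\nu$. Since $F(un)=\int(1+ua)^{-1}\nu_n(da)$, the two limits give the same integral to $(1+ua)^{-1}$ for all $u\in[4,5]$. By analyticity and Stieltjes inversion, $\nu=\tilde\nu$. The claim again gives a contradiction. ∎

### B.3 How far one stage can forecast

**Lemma 4.** *For every $\delta\in(0,1)$ there are $c_\delta>0$ and $n_0$, depending only on $\delta$, such that if $n\ge n_0$ and $\Sigma,\tilde\Sigma\in\mathcal C_n$, then*
$$
|F(t)-\tilde F(t)|\le\delta\qquad\text{for }\ 4n\le t\le c_\delta\,n\,\{\log n/\mu(n)\}^2 .
$$
*Here $\mu(n)$ is computed from $\Sigma$ alone.*

*Proof.* Write $L=\log n$, $\mu=\mu(n)\in[1/L,1/4]$, $\Phi=\Phi_{\Sigma,n}$ and $\Delta=\Phi-\tilde\Phi$. At $w=-n/t$ we have $\Phi(w)=F(t)$ and $w\Phi'(w)=\psi(t)$.

*Step 1: a region where $\Delta$ is small.* We invert the map $w\mapsto w+\Phi(w)$, as in Silverstein and Choi (1995). Put $I(w)=\sum_jn\lambda_j^2/|w-n\lambda_j|^2$, so that
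$$
\operatorname{Im}\{w+\Phi(w)\}=\{1-I(w)\}\operatorname{Im}w .
$$
Fix $\kappa\in[4\mu,1]$ and let $U=\{w:\operatorname{Re}w\le0,\ \operatorname{Im}w\ge\kappa/2,\ \kappa\le|w|\le2\kappa\}$. For $w\in U$ we have $|\Phi(w)|\le1$ and $I(w)\le2\psi(n/\kappa)/\kappa\le1/2$. Hence $z=w+\Phi(w)$ lies in $\mathcal Z_n$.

Let $\hat w=\hat w_n(z)$. Since $\Sigma\in\mathcal C_n$, we have $|\hat w+\Phi(\hat w)-z|\le n^{-1/4}<\operatorname{Im}z$. This forces $I(\hat w)<1$. By Cauchy–Schwarz,
$$
|\Phi(\hat w)-\Phi(w)|\le|\hat w-w|\sqrt{I(w)I(\hat w)}\le|\hat w-w|/\sqrt2,
$$
and so $|\hat w-w|\le4n^{-1/4}$. Both matrices lie in $\mathcal C_n$, so $|\Delta(\hat w)|\le2n^{-1/4}$. On the segment from $w$ to $\hat w$, both $|\Phi'|$ and $|\tilde\Phi'|$ are at most $C/\kappa$. Thus $|\Delta|\le CLn^{-1/4}$ on $U$.

Put $v=\sqrt\kappa$ and $\Gamma=\{u+iv:\ v/2\le u\le3v/4\}$. For $\zeta\in\Gamma$, the disc of radius $\kappa/4$ about $\zeta^2$ lies in $U$. By Cauchy's estimate, for large $n$,
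$$
|\Delta(\zeta^2)|\le n^{-1/5},\qquad|\Delta'(\zeta^2)|\le n^{-1/5}\qquad(\zeta\in\Gamma).
$$

*Step 2: analytic continuation.* For $0<y\le v/2$, consider the rectangle $\{|\operatorname{Re}\zeta|<v,\ y/2<\operatorname{Im}\zeta<v\}$. Its shape ranges over a compact family, so the harmonic measure of $\Gamma$ at its center is bounded below by an absolute constant. Harnack's inequality in the inscribed disc about the center shows that the harmonic measure at $iy$ is at least $cy/v$.

The two-constants theorem (Ransford, 1995, Section 4.3) now gives the following. If $f$ is holomorphic near the closed rectangle, $|f|\le M$ on the rectangle, and $|f|\le Mn^{-1/5}$ on $\Gamma$, then $|f(iy)|\le Me^{-c_1Ly/v}$, where $c_1>0$ is absolute.

For $a\ge0$ and $\zeta\in\mathbb C^+$, we have $|\zeta^2-a|\ge(a+|\zeta|^2)\operatorname{Im}\zeta/|\zeta|$. Therefore
$$
|\Phi(\zeta^2)|\le\frac{|\zeta|}{\operatorname{Im}\zeta},\qquad|\Phi'(\zeta^2)|\le\frac{\psi(n/|\zeta|^2)}{(\operatorname{Im}\zeta)^2},\tag{B.5}
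$$
and likewise for $\tilde\Phi$. Taking $f(\zeta)=\Delta(\zeta^2)/\zeta$ and $M=4/y$ gives
$$
|F(n/y^2)-\tilde F(n/y^2)|\le4e^{-c_1Ly/v}.\tag{B.6}
$$

Choose $c_2\in(0,1)$ with $\exp\{-c_1/(2\sqrt{c_2})\}\le\delta/64$. Put $t_0=n/\mu$ and $t_1=c_2L^2n/\mu$. For large $n$, we have $4n\le t_0\le t_1\le nL^3$.

For $t\in[4n,t_0]$, use (B.6) with $\kappa=4n/t$ and $y=v/2$. For $t\in[t_0,t_1]$, use it with $\kappa=4\mu$ and $y=\sqrt{n/t}$, so that $Ly/v\ge1/(2\sqrt{c_2})$. We obtain $|F-\tilde F|\le\delta/2$ on $[4n,t_1]$.

*Step 3: the competing spectrum also has small slope.* Let $B=\max_{[t_0,t_1]}\tilde\psi$. Take $t\in[t_0,t_1]$, $\kappa=4\mu$ and $y=\sqrt{n/t}$. On the rectangle, $n/|\zeta|^2$ lies in $[t_0/8,4t_1]$. By (A.1) and (B.5), the function $f(\zeta)=\Delta'(\zeta^2)$ is bounded there by $M=32(\mu+B)/y^2$, and $M\ge1$ because $y^2\le\mu$. The two-constants bound gives
$$
|\psi(t)-\tilde\psi(t)|=y^2|f(iy)|\le32(\mu+B)\,\delta/64\le(\mu+B)/2 .
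$$
Hence $B\le\mu+(\mu+B)/2$, that is, $B\le3\mu$.

*Step 4: convexity.* For $t\ge t_1$, the tangent lines at $t_1$ show that both $F(t_1)-F(t)$ and $\tilde F(t_1)-\tilde F(t)$ lie in $[0,3\mu t/t_1]$. So $|F(t)-\tilde F(t)|\le\delta/2+3\mu t/t_1$. This is at most $\delta$ when $t\le\delta t_1/(6\mu)$. The lemma follows with $c_\delta=\delta c_2/6$. ∎

### B.4 A prior with an obstacle at every scale

Obtaining priors with equal moments by duality is a standard device (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2019). Here one prior must match a different alternative at each of $J$ sample sizes.

**Lemma 5.** *Let $J,\ell$ and $m_1\le\cdots\le m_J$ be positive integers, and let $0<\mu\le1/J$. Put*
$$
q_j=2m_j+2\ell+1,\qquad k_j=2\ell^2q_j/\mu^2\qquad(1\le j\le J).
$$
*Let $k_0\ge k_J$ and $p\ge3k_0$. There are priors $\Pi_0,\ldots,\Pi_J$ on nonzero $p\times p$ covariance matrices with the following properties, where $\mathbb P_j$ is the law of an i.i.d. $N(0,\Sigma)$ sequence with $\Sigma\sim\Pi_j$.*

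*(i) For $1\le j\le J$, the laws of the first $m_j$ observations under $\mathbb P_0$ and $\mathbb P_j$ have total variation distance at most $3k_02^{-\ell/2}$.*

*(ii) For $0\le j\le J$, with $\Pi_j$-probability at least $1-2/(Jm_1)$, the matrix $\Sigma$ satisfies, for every $n$ and every sample,*
$$
D_n\le\frac{2n}{k_j}+6J\mu,\qquad d_\Sigma(n)\ge\{\eta\wedge(1-6J\mu)\}-C_0\sqrt{k_j/n}.\tag{B.7}
$$
*Here $C_0$ is an absolute constant.*

*Proof. Construction.* Put $x_j=1/k_j$ for $j\ge0$ and $\theta_j=\mu/q_j$ for $j\ge1$. Then $x_0\le x_j<\theta_j$. Markov's inequality for polynomials states that $\|f'\|_\infty\le2\ell^2\|f\|_\infty/(\theta_j-x_0)$ on $[x_0,\theta_j]$ when $\deg f\le\ell$. For such $f$,
$$
|f(x_j)-f(x_0)|\le2\ell^2(x_j/\theta_j)\|f\|_\infty=\mu\|f\|_\infty .
$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi_j$ on $[x_0,\theta_j]$, of total variation at most $\mu$, such that
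$$
\int f\,d\xi_j=f(x_j)-f(x_0)\qquad(\deg f\le\ell).
$$
Let $\rho_0=\sum_{j=1}^J\xi_j^+$ and $\rho_j=\rho_0-\xi_j$. These are nonnegative measures on $[x_0,\theta_1]$ of mass at most $J\mu\le1$. Let $M=\lceil2k_0\rceil$. The measure
$$
M^{-1}\{k_j\delta_{x_j}(d\lambda)+\lambda^{-1}\rho_j(d\lambda)\}
$$
has mass at most one. Complete it to a probability measure $\pi_j$ by an atom at zero. For $j\ge1$, the difference $\pi_j-\pi_0$ is supported on $[0,\theta_j]$, and its moments of orders $0,\ldots,\ell+1$ vanish.

Under $\Pi_j$, the eigenvalues of $\Sigma$ are:

- $M$ independent draws from $\pi_j$;
- for each $i=1,\ldots,J$, a block of $q_i$ copies of $\theta_i$;
- zeros in the remaining positions.

There is room for them because $M+\sum_iq_i\le M+k_J/2\le3k_0$. The eigenvectors are the columns of an independent Haar orthogonal matrix.

*Proof of (i).* Change the laws of the $M$ draws from $\pi_0$ to $\pi_j$ one at a time. It suffices to show that each change costs at most $2^{-\ell/2}$ in total variation.

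Condition on the other draws, and on all eigenvectors except that of the current draw and those of block $j$. The excepted vectors span a known subspace of dimension $d=q_j+1$, and the eigenvector $v$ of the current draw is uniform on its unit sphere. The data components orthogonal to this subspace are independent of those inside it, and their law is unaffected by the change. Inside it, the covariance is $\theta_j(I_d+uvv^\top)$, where $u=\lambda/\theta_j-1$ and $\lambda$ is the current draw.

Put $n=m_j$. Let $\mathbb Q_u$ be the law of $n$ i.i.d. $N(0,I_d+uvv^\top)$ vectors, averaged over $v$. After rescaling, the two conditional laws differ by $\int\mathbb Q_u\,\xi(du)$, where $\xi$ is the image of $\pi_j-\pi_0$. The measure $\xi$ is supported on $[-1,0]$. Its moments have modulus at most one and vanish up to order $\ell$.

For $u,u'\in(-1,0]$, the usual Gaussian second-moment calculation (see, e.g., Cai, Ma and Wu, 2015) gives
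$$
\int\frac{d\mathbb Q_u}{d\mathbb Q_0}\frac{d\mathbb Q_{u'}}{d\mathbb Q_0}\,d\mathbb Q_0=\mathbb E\big(1-uu'\langle v,v'\rangle^2\big)^{-n/2}=\sum_{r\ge0}\frac{(n/2)_r\,(1/2)_r}{r!\,(d/2)_r}(uu')^r .
$$
Here $v'$ is an independent copy of $v$, and $(x)_r$ is the rising factorial. Put $b_r=(n/2)_r/(d/2)_r$. For $0<t<1$, Cauchy–Schwarz yields
$$
\Big\|\int\mathbb Q_{tu}\,\xi(du)\Big\|_1^2\le\sum_{r\ge\ell}b_r .
$$
The bound extends to $t=1$, because the variation norm is lower semicontinuous under weak convergence.

Since $d/2=n+\ell+1$, we have $b_\ell\le2^{-\ell}$ and
$$
(n/2+\ell)\,b_r=(n+\ell+r)\,b_r-(n+\ell+r+1)\,b_{r+1}.
$$
Summing over $r\ge\ell$ gives $\sum_{r\ge\ell}b_r\le2b_\ell\le2^{1-\ell}$. Total variation distance is half the variation norm, so (i) follows.

*Proof of (ii).* Label each draw by the component of $\pi_j$ from which it came. The number of draws from the component $k_j\delta_{x_j}$ is binomial with mean $k_j$. It falls outside $[k_j/2,2k_j]$ with probability at most $4/k_j\le2/(Jq_1)$. The sum of the other draws has mean at most $J\mu$ and variance at most $\theta_1J\mu$. It exceeds $2J\mu$ with probability at most $1/(Jq_1)$. The fixed blocks have total trace $J\mu$.

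Hence, with probability at least $1-2/(Jm_1)$, we have $\Sigma=Q/k_j+E$, where $Q$ is a projection with rank in $[k_j/2,2k_j]$, $E\succeq0$ and $\operatorname{tr}E\le3J\mu$. Then $\operatorname{tr}\Sigma\ge1/2$, $\gamma_n\le2n/k_j+6J\mu$ and $\gamma_{\lceil2k_j\rceil}\ge1-6J\mu$. Lemma 1 with $K=2$ gives (B.7). ∎
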